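# Competitive Online Age-of-Information Minimization with Time-Varying Penalties: How Much Harvesting and Storage Replace Foresight

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting source sends unit-energy, zero-delay updates. In each slot it pays an arbitrary nondecreasing function of the age of information (AoI), revealed just before its decision. Energy arrivals are adversarial, and the age is never reset for free. We ask what hardware keeps its penalty within a factor α of that of a clairvoyant source with a battery of B units. The online source collects σ times as much energy. A parameter θ bounds the penalty of some clairvoyant schedule during any B arrivals, relative to a positive lower bound on the penalty of fresh information. For deterministic algorithms, a battery logarithmic in θ suffices if and only if $1/\alpha+1/\sigma<1$. The smallest sufficient capacity is then $B(\log_q\theta+O_{\alpha,\sigma}(1))$, where $(q^\sigma-1)/(q^{\sigma-1}-1)=\alpha$. If $1/\alpha+1/\sigma>1$, no finite battery suffices for large θ. For randomized algorithms against an oblivious adversary, the dividing curve is $1/\alpha+e^{-\sigma/\alpha}=1$. For large θ, capacity $\Theta(B\ln\theta)$ is necessary and sufficient on one side of it, and no capacity suffices on the other.**

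## I. Introduction

A remote sensor is useful only while the receiver's information is fresh. The age of information (AoI) is the time since the latest received update was generated. The harm done by a given age changes over time: a stale position matters little while a tracked animal rests and a great deal once it flies. A sensor living on harvested energy must therefore time its updates knowing neither the future energy nor the future cost of staleness.

Lin, Su, and Chen [1] gave the first competitive analysis covering both uncertainties. They obtained the optimal ratio $\ln\theta+1$, where their θ is the range of the marginal value of energy. Their model makes two simplifications. First, following Tripathi and Modiano [2], it resets the age at the end of every epoch, so that decisions interact only through the battery. Second, it maximizes the *reduction* in penalty relative to not updating. Securing a fraction of the best reduction does not bound the remaining penalty by any multiple of the best penalty.

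In this paper, we minimize the penalty itself, on the actual age process. This changes the answer. If the online source has the same harvester as its clairvoyant rival, its deterministic competitive ratio is $\Omega(\sqrt\theta)$ however large its battery is, with θ as defined in Sec. III. The useful question is then the designer's: how much larger must the harvester and the battery be to make up for not knowing the future? Our contributions are as follows.

▷ In Sec. III, we formulate this question for arbitrary nondecreasing time-varying penalties, unit-energy updates with zero service time, and adversarial unit arrivals. The input is restricted only by two bounds, (A1) and (A2), whose ratio is θ.

▷ In Sec. IV-B, we answer it for deterministic algorithms. A σ-fold harvester and a logarithmic battery achieve ratio α exactly when $1/\alpha+1/\sigma<1$. We determine the required battery, in multiples of the clairvoyant one, up to an additive constant depending only on α and σ. Our algorithm, CR-Split, divides the battery into virtual cells. It spends from the fullest cell and recharges the emptiest.

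▷ In Sec. IV-C, we find the dividing curve for randomized algorithms and the order of the required battery. The curve is unchanged when several streams share the battery.

All our lower bounds use only constant penalties and penalties of the form weight × age, the form that arises in mobility tracking.

## II. Related Work

Most work on AoI with harvested energy fixes the penalty and assumes random arrivals. Threshold policies are optimal under Poisson arrivals [3], [4], [5], and the offline problem is treated in [6]. Time-varying penalties are studied with epochs in [1] and [2]. Our results do not contain the theorem of [1], which concerns a different objective.

When updates have a price and there is no battery, the problem is a form of TCP acknowledgment. Its optimal ratios are 2 for deterministic algorithms [7] and $e/(e-1)$ for randomized ones [8], [9]. Hsu and Tseng [10] apply this connection to AoI with time-varying age increments and prices, and [11] treats general delay costs. In these models an update is always available. Our two dividing curves are two-parameter versions of these rent-or-buy bounds, and they give 2 and $e/(e-1)$ at $\alpha=\sigma$. What is new is that they are attained under a hard battery constraint with adversarial refills, and the capacity this takes.

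Online allocation with replenishment [12], [13], [14] maximizes rewards that depend only on the current action, so it has no state like the age.

**TABLE I: The closest studies and this work.**

| | Objective | Time-varying | Epochs | Hard battery | Arrivals |
|---|---|---|---|---|---|
| [3]–[5] | Penalty | No | No | Yes | Poisson |
| [2] | Penalty + price | Yes | Yes | No | N.A. |
| [10] | Age + price | Yes | No | No | N.A. |
| [1] | Value | Yes | Yes | Yes | Arbitrary |
| This work | Penalty | Yes | No | Yes | Arbitrary |

We borrow several ideas. Comparison with a less well equipped optimum goes back to Sleator and Tarjan [15]. Exponential resource prices come from [16], and prices driven by the battery level appear in [17], [18]. Updating when the accumulated penalty reaches a threshold is the rule of [7]. Our randomized algorithm adapts the fractional rule and rounding of Buchbinder, Jain, and Naor [19]. One of our lower bounds uses the exponential distribution familiar from ski rental.

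## III. System Model and Problem Formulation

### A. System Model

Time is slotted, and the horizon is unknown. Three things happen in slot $t$, in this order.

1. An arrival indicator $h_t\in\{0,1\}$ is revealed, and any arriving energy is stored.
2. A nondecreasing penalty function $f_t:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ is revealed.
3. The source decides whether to spend one unit of energy on an update, and pays $f_t(a_t)$.

The age is $a_t=0$ after an update and $a_t=a_{t-1}+1$ otherwise, with $a_0=0$.

The *online source* has capacity $C$ and receives $\sigma\ge1$ units per arrival. The *benchmark* knows the whole input, has integer capacity $B\ge1$, and receives one unit per arrival. Both batteries start full, lose any overflow, and may never go negative. The *depletion* of a battery is its capacity minus its charge.

The arrivals divide time into *periods*. Each period begins with an arrival slot, except for an initial period before the first arrival. A period is *complete* if it begins with an arrival and is followed by another. Given $U\ge L>0$, an input is *admissible* if:

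**(A1)** $\sum_t f_t(0)\ge L$ over any $B$ consecutive complete periods.

**(A2)** Some schedule feasible for the benchmark, called the *reference schedule*, pays at most $U$ over any $B$ or fewer consecutive periods.

We set $\theta=U/L$. For example, let $f_t(a)=w_t(1+a)^\beta$ with $\beta\ge0$ and $1\le w_t\le W$, and let every $P$ consecutive slots contain an arrival. Updating at each arrival shows that we may take $\theta=WP^{\beta+1}$. Our upper bounds apply to this example. Our lower bounds concern the whole admissible class.

### B. Problem Formulation

Let $ALG$ be the total online penalty and $OPT$ the least total penalty of the benchmark. An algorithm is *α-competitive* if

$$\mathbb E[ALG]\le\alpha\cdot OPT+K$$

on every admissible input, for some constant $K$ independent of the input. It may know $B,\sigma,L,U$. A randomized algorithm faces an oblivious adversary and must obey the battery constraint with certainty.

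We seek $C_{\rm det}$ and $C_{\rm rand}$, the infimum capacities at which α-competitive deterministic and randomized algorithms exist. The infimum of the empty set is ∞.

### C. Online Scenario and Challenges

The benefit of an update is unknown when it is sent, because it consists of penalties avoided later. The benchmark can avoid a whole run of penalties with one well-placed update. The online source must pay part of the run before it learns that the run is long. Moreover, the value of a unit of energy is not given. It must be inferred from a battery that the adversary can both drain and refill.

## IV. Online Algorithms and Performance Analysis

### A. Overview of the Algorithm Design

We call $f_t(a)-f_t(0)$ the *excess* penalty. Take $B=1$ and let $z$ be the online depletion. Suppose we update whenever the excess accumulated since our last update reaches a threshold $x$, and we keep a potential $q^z$.

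If the benchmark does not update between two of our updates, it also pays $x$. We gain a credit $(\alpha-1)x$, which must cover the growth $(q-1)q^z$ of the potential. If the benchmark does update, it uses up one arrival, which is worth σ units to us. The potential then falls by $(1-q^{1-\sigma})q^z$, which must cover $x$. Making both constraints tight gives

$$\alpha-1=\frac{q-1}{1-q^{1-\sigma}},\qquad\text{that is,}\qquad \alpha=\frac{q^\sigma-1}{q^{\sigma-1}-1}. \tag{1}$$

For $\sigma>1$, the last expression equals $\sigma/(\sigma-1)$ times the mean of the density proportional to $u^{\sigma-2}$ on $[1,q]$. It is also at least $q$. It therefore increases continuously from $\sigma/(\sigma-1)$ to ∞. So (1) has a root $q>1$, necessarily unique, exactly when $1/\alpha+1/\sigma<1$.

For general $B$ we keep $B$ virtual cells, one for each unit of the benchmark's battery. One difficulty remains. An arrival can lower the threshold below the excess already accumulated. We then update at once and interpolate between the two possible orders of spending and recharging.

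### B. Deterministic Algorithms

The state is a sorted vector $z=(z_1\le\dots\le z_B)$ of nonnegative cell depletions. We use two operations, each followed by sorting:

- $S$ (spend) replaces $z_1$ by $z_1+1$.
- $R$ (recharge) replaces $z_B$ by $(z_B-\sigma)_+$.

With $q$ from (1), put

$$\varepsilon=\frac{(\alpha-1)L}{B},\qquad A=\varepsilon q^{-\sigma},\qquad x(z)=A(1-q^{1-\sigma})q^{z_1}.$$

**Algorithm 1: CR-Split**

Start with $z=0$ and $y=0$. In slot $t$:

1. If $h_t=1$, do one of the following.
   - (a) If $y\le x(Rz)$, set $z\leftarrow Rz$.
   - (b) Otherwise write $y=\tau x(z)+(1-\tau)x(Rz)$. Send an update, set $z\leftarrow\tau RSz+(1-\tau)SRz$ and $y\leftarrow0$, and end the slot.
2. Let $e=f_t(a_{t-1}+1)-f_t(0)$. If $y+e\ge x(z)$, send an update and set $z\leftarrow Sz$ and $y\leftarrow0$. Otherwise set $y\leftarrow y+e$.

Every step preserves $y\le x(z)$, so $\tau\in(0,1]$ in Step 1(b). Write $\log^+=\max\{\log,0\}$.

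**Theorem 1.** *Let $\alpha>1$ and $\sigma\ge1$, and consider inputs satisfying (A1) and (A2).*

*(a) Suppose $1/\alpha+1/\sigma<1$, and let $q>1$ solve (1). There is a constant $c(\alpha,\sigma)$ such that, for all $B$ and θ,*

$$\left|\frac{C_{\rm det}}{B}-\log_q\theta\right|\le c(\alpha,\sigma).$$

*In particular, CR-Split is feasible and satisfies $ALG\le\alpha\, OPT+2(\alpha-1)L$ whenever*

$$C\ge B\left(\log_q^+\frac{\theta}{(\sigma-1)(q-1)}+3\sigma+3\right). \tag{2}$$

*(b) If $1/\alpha+1/\sigma>1$, then $C_{\rm det}=\infty$ for all $B$ and all $\theta\ge\theta_0(\alpha,\sigma)$. For $\sigma=1$ we may take $\theta_0=2(\alpha+1)^2$.*

*(c) If $1/\alpha+1/\sigma=1$, then $C_{\rm det}/(B\ln\theta)\to\infty$ as $\theta\to\infty$.*

Appendix A proves the upper bound, and Appendix C proves the rest. The adversary for (a) forces updates in batches of $B$. Only after a batch does it decide whether the benchmark had anticipated it. The two choices match the two constraints behind (1).

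### C. Randomized Algorithms

Let $s=\alpha\ln\frac{\alpha}{\alpha-1}>1$. The condition $\sigma>s$ is equivalent to $1/\alpha+e^{-\sigma/\alpha}<1$.

We describe the algorithm for $N$ streams sharing one battery. Stream $i$ has its own age and penalties $f_{i,t}$. Any set of streams can be updated in a slot, at one unit each. Penalties in (A1) and (A2) are summed over the streams. The model of Sec. III is the case $N=1$.

For each $i$, $t$ and $1\le j\le t$, create a *request* with window $I=\{t-j+1,\dots,t\}$ and weight $f_{i,t}(j)-f_{i,t}(j-1)$. A schedule *covers* the request if it updates stream $i$ during $I$. Its total excess is exactly the weight of the requests it leaves uncovered. Define

$$\delta=\frac{\sigma(B+N)}{\ln(\sigma/s)},\qquad \lambda(d)=\frac{\varepsilon}{\sigma}\,e^{d/\delta},$$

where $\varepsilon=(\alpha-1)L/B$ as before.

**Algorithm 2: CR-Price**

Keep fractional updates $v_{i,t}$ and a fractional depletion $d$, all initially zero. Draw ω uniformly from $(0,1]$. In slot $t$:

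1. If $h_t=1$, set $d\leftarrow(d-\sigma)_+$.
2. Process the requests of the slot one at a time, feeding in the weight of each continuously. For a request of stream $i$ with window $I$, let $p=\sum_{t'\in I}v_{i,t'}$. While $p<1$, raise both $v_{i,t}$ and $d$ at rate $(\alpha-1+p)/\lambda(d)$ per unit of weight.
3. Update stream $i$ if the interval $\big(\sum_{t'<t}v_{i,t'},\ \sum_{t'\le t}v_{i,t'}\big]$ meets $\omega+\mathbb Z$.

**Theorem 2.** *Let $\alpha>1$ and $\sigma\ge1$, and consider inputs satisfying (A1) and (A2).*

*(a) Suppose $1/\alpha+e^{-\sigma/\alpha}<1$. For $N$ streams, CR-Price is feasible and α-competitive whenever*

$$C\ge\delta\ln\frac{\alpha\sigma\theta}{(\alpha-1)(\sigma-1)}+\sigma(B+1)+2N. \tag{3}$$

*Conversely, even for one stream, $C_{\rm rand}\ge\frac B2\big\lfloor\log_{2\alpha}\frac{\theta-2}{2}\big\rfloor$ when $\theta>2$. Thus, for one stream and large θ, $C_{\rm rand}=\Theta(B\ln\theta)$, with constants depending only on α and σ.*

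*(b) If $1/\alpha+e^{-\sigma/\alpha}>1$, then $C_{\rm rand}=\infty$ for all $B$ and all $\theta\ge\theta_0'(\alpha,\sigma)$, even for one stream.*

The proofs are in Appendices B and D.

## V. Performance Evaluation

We evaluate the bounds analytically. Theorem 1 can be read as an exact limiting competitive ratio.

**Corollary 3.** *Fix $\sigma>1$ and $\kappa>0$, and let $C=B\ln\theta/\kappa$. As $\theta\to\infty$, the optimal deterministic competitive ratio on admissible inputs tends, uniformly in $B$, to*

$$\frac{e^{\sigma\kappa}-1}{e^{(\sigma-1)\kappa}-1}.$$

*Proof.* For α above this value, $\ln q>\kappa$, so $C>C_{\rm det}$ for large θ. For α strictly between $\sigma/(\sigma-1)$ and this value, $\ln q<\kappa$, so $C<C_{\rm det}$ for large θ. □

For a doubled harvester, (1) gives $q=\alpha-1$. Ratio 3 then needs $\log_2\theta+O(1)$ benchmark batteries, and ratio 11 needs $\log_{10}\theta+O(1)$. Table II lists the ratios at the two dividing curves. For large θ, a logarithmic battery achieves any fixed larger ratio, and no battery achieves a fixed smaller one.

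**TABLE II: Limiting ratios for a σ-fold harvester (rounded).**

| σ | 1 | 1.1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Deterministic | ∞ | 11 | 3 | 2 | 1.5 |
| Randomized | ∞ | 5.68 | 1.72 | 1.26 | 1.06 |

## VI. Conclusion

For time-varying penalties of the actual age, storage alone cannot replace foresight. The harvester determines which competitive ratios are possible, and a logarithmic battery then attains them. For deterministic algorithms we found the size of that battery up to a bounded number of benchmark batteries. We have not determined the leading constant for randomized algorithms, or the exact growth of the capacity on the two dividing curves. Nonzero service times are also left open.

## Appendix

Write $ALG^{\rm ex}$ and $OPT^{\rm ex}$ for total excess penalties, and $H$ for the number of arrivals.

**Lemma 4.** *On an admissible input, if $\mathbb E[ALG^{\rm ex}]\le\alpha\,OPT^{\rm ex}+\varepsilon H+K_0$, then $\mathbb E[ALG]\le\alpha\,OPT+(\alpha-1)L+K_0$.*

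*Proof.* Every schedule pays its excess plus $F=\sum_tf_t(0)$. By (A1), $F\ge L(H/B-1)$. Hence $\varepsilon H\le(\alpha-1)(F+L)$. Add $F$ to both sides. □

**Lemma 5.** *Consider consecutive slots with $n$ arrivals after the first slot. In these slots the reference schedule sends at most $B+n$ updates and pays at most $(n+B)U/B$.*

*Proof.* The first bound is the energy constraint. The slots meet at most $n+1$ periods, which can be covered by $\lceil(n+1)/B\rceil\le n/B+1$ groups of at most $B$ consecutive periods. Apply (A2). □

### A. Analysis of CR-Split

For sorted $z$ and $0\le b\le B$, define

$$\Phi_b(z)=A\sum_{i\le b}q^{z_i}+Aq^{-\sigma}\sum_{i>b}q^{z_i},\qquad \Phi_{B+1}(z)=\Phi_B(z)+\alpha x(z).$$

These functions are nondecreasing in $b$ and in each coordinate, and they are convex on the cone of sorted vectors. For $b\le B$, call the cells with coefficient $A$ *marked*. Marking any other set of $b$ cells gives a value at least $\Phi_b(z)$.

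**Lemma 6.** *For $0\le b\le B$ and $b'=\min\{b+1,B\}$,*

$$\Phi_b(Sz)\le\Phi_b(z)+(\alpha-1)x(z), \tag{4}$$

$$\Phi_b(Sz)\le\Phi_{b+1}(z)-x(z), \tag{5}$$

$$\Phi_{b'}(Rz)\le\Phi_b(z)+\varepsilon,\qquad \Phi_{b'+1}(Rz)\le\Phi_{b+1}(z)+\varepsilon. \tag{6}$$

*Proof.* Keep the marks and raise cell 1. The value grows by at most $A(q-1)q^{z_1}$, which is $(\alpha-1)x(z)$ by (1). This proves (4).

For $b<B$, start from $\Phi_{b+1}(z)$, raise cell 1 and unmark it. The change is $Aq^{z_1}(q^{1-\sigma}-1)=-x(z)$. For $b=B$, (5) is the same as (4).

For (6), we first show that $\Phi_{j+1}(Rz)\le\Phi_j(z)+\varepsilon$ for $0\le j\le B$. Let $w=(z_B-\sigma)_+$. If $j<B$, recharge cell $B$ and mark it. The change is $A(q^w-q^{z_B-\sigma})\le A\le\varepsilon$. If $j=B$, then $(Rz)_1\le w$ gives $\alpha x(Rz)\le A(q-q^{1-\sigma})q^w$. Hence

$$\Phi_{B+1}(Rz)-\Phi_B(z)\le A\big[(1+q-q^{1-\sigma})q^w-q^{z_B}\big]\le A\big[q^{w+\sigma}-q^{z_B}\big]\le\varepsilon.$$

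The middle step uses $q^\sigma-1-q+q^{1-\sigma}=(q^\sigma-1)(1-q^{1-\sigma})\ge0$.

This proves (6) for $b<B$. For $b=B$, (6) follows from $Rz\le z$. □

*Competitive ratio.* Fix an optimal benchmark schedule, with current charge $b$. Say the benchmark is *ahead* if it has updated in a slot later than our latest update, counting slot 0 as an update. Define

$$\Psi=\begin{cases}\Phi_b(z)+(\alpha-1)y&\text{if it is not ahead},\\ \Phi_{b+1}(z)-y&\text{if it is ahead}.\end{cases}$$

Initially $\Psi=AB\le(\alpha-1)L$. We always have $\Psi\ge0$, by (5) and $y\le x(z)$. Split each slot into Step 1, the benchmark's update if any, and Step 2.

*Step 1(a).* By (6), Ψ rises by at most ε.

*Step 1(b).* Afterwards the benchmark is not ahead and $y=0$. By convexity, the new potential is at most $\tau\Phi_{b'}(RSz)+(1-\tau)\Phi_{b'}(SRz)$. If the benchmark was not ahead, (4) and (6) give

$$\Phi_{b'}(RSz)\le\Phi_b(z)+(\alpha-1)x(z)+\varepsilon,\qquad \Phi_{b'}(SRz)\le\Phi_b(z)+(\alpha-1)x(Rz)+\varepsilon.$$

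If it was ahead, (5) and (6) give

$$\Phi_{b'}(RSz)\le\Phi_{b+1}(z)-x(z)+\varepsilon,\qquad \Phi_{b'}(SRz)\le\Phi_{b+1}(z)-x(Rz)+\varepsilon.$$

In both cases, the choice of τ shows that Ψ rises by at most ε. We pay no excess in this slot. A benchmark update in this slot only lowers $b$, and so does not raise Ψ.

*A benchmark update in any other slot.* The benchmark is now ahead, with charge $b-1$. The new potential $\Phi_b(z)-y$ is at most the old one.

*Step 2, benchmark not ahead.* The benchmark's age is at least $a_{t-1}+1$, so its excess is at least $e$. If we do not update, we pay $e$ and Ψ rises by $(\alpha-1)e$. If we update, we pay no excess. By (4) and $x(z)\le y+e$, Ψ then rises by at most $(\alpha-1)e$.

*Step 2, benchmark ahead.* If we do not update, we pay $e$ and Ψ falls by $e$. If we update, we pay no excess, and Ψ does not rise by (5) and $y\le x(z)$.

Summing gives $ALG^{\rm ex}\le\alpha\,OPT^{\rm ex}+\varepsilon H+(\alpha-1)L$. Lemma 4 gives the stated guarantee.

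*Feasibility.* Run the algorithm ignoring the capacity, and let $d$ be its true depletion. Write $|z|=\sum_iz_i$. Two invariants hold:

$$z_B-z_1\le\sigma,\qquad d\le|z|+1.$$

The first is preserved by $S$, by $R$, and by convex combinations of sorted vectors. The second is preserved by Steps 1(a) and 2, because $|Rz|\ge(|z|-\sigma)_+$ and $|Sz|=|z|+1$. In Step 1(b), both $|RSz|$ and $|SRz|$ are at least $(|z|+1-\sigma)_+$. The new depletion is $(d-\sigma)_++1\le(|z|+1-\sigma)_++1$, as required.

Let

$$X=\frac{U}{(\sigma-1)B},\qquad k_0=\log_q^+\frac{\theta q^\sigma}{(\sigma-1)(q-1)},\qquad M_0=B(k_0+\sigma).$$

By (1), $x(z)\ge X$ whenever $z_1\ge k_0$. Call a slot *high* if it begins with $|z|>M_0$. In a high slot $z_B\ge k_0+\sigma$, so both $x(z)$ and $x(Rz)$ are at least $X$. No recharge is truncated at zero. Thus each arrival lowers $|z|$ by exactly σ and each update raises it by exactly 1.

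Consider an initial segment, containing $n$ arrivals, of a maximal run of high slots. It begins with $|z|\le M_0+1$. For each of our updates in the segment except the first, consider the slots after our previous update, up to and including this one. These intervals are disjoint. In each, the reference schedule either updates or pays at least $X$. By Lemma 5, we send at most

$$1+(B+n)+\frac{(n+B)U}{BX}=1+\sigma(n+B)$$

updates in the segment. At its end, therefore, $|z|\le M_0+2+\sigma B$. Slots that are not high end with $|z|\le M_0+1$. Hence $d\le B(k_0+2\sigma)+3$ at all times, and this is at most the right side of (2). □

### B. Analysis of CR-Price

*Competitive ratio.* The rounded schedule misses a window of final fractional mass $p$ with probability $(1-p)_+$. Masses only grow. Our expected excess is therefore at most the integral of $1-p$ over the weight fed in while $p<1$.

Fix an optimal benchmark schedule with charge $b$. In each slot, place its updates between Steps 1 and 2. Let $u_i$ be the fractional mass of stream $i$ from the slot of the benchmark's latest update of $i$ onward, capped at 1. Before its first such update, let $u_i=1$. Define

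$$r(u)=\frac{\sigma\alpha}{s}\ln\frac{\alpha}{\alpha-1+u},\qquad D=d+\sum_ir(u_i)+\sigma b-\sigma(B+N),\qquad \Psi=\delta\lambda(D).$$

On $[0,1]$, $r$ decreases from σ to 0. Hence $d-\sigma(B+N)\le D\le d$, and

$$\frac s\sigma\,\lambda(d)\le\lambda(D)\le\lambda(d). \tag{7}$$

A benchmark update lowers $\sigma b$ by σ and raises one $r(u_i)$ by at most σ, so Ψ does not rise. An arrival with $d\ge\sigma$ does not raise $D$. An arrival with $d<\sigma$ raises $D$ by at most σ and leaves $D\le0$. It therefore raises Ψ by at most $\sigma\lambda(0)=\varepsilon$.

Now consider a request of stream $i$ while $p<1$. Let dots denote derivatives with respect to its weight. We have

$$(1-p)+\lambda(d)\dot d=\alpha,\qquad \dot\Psi=\lambda(D)\big(\dot d+r'(u_i)\dot u_i\big).$$

If the benchmark leaves the request uncovered, it pays at rate 1, and $(1-p)+\dot\Psi\le\alpha$ by (7). If it covers the request, then $u_i\le p<1$ and $\dot u_i=\dot d$. By (7),

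$$\lambda(D)r'(u_i)\dot u_i\le-\frac{\alpha\lambda(d)\dot d}{\alpha-1+u_i}=-\alpha\,\frac{\alpha-1+p}{\alpha-1+u_i}\le-\alpha,$$

so $(1-p)+\dot\Psi\le0$.

The potential is nonnegative and starts at most at $\delta\varepsilon/\sigma$. Lemma 4 applies with $K_0=\delta\varepsilon/\sigma$.

*Feasibility.* Let $d_0=\sigma+\delta\ln\frac{\alpha\sigma\theta}{(\alpha-1)(\sigma-1)}$. Then $d_0\ge\sigma$ and $\lambda(d_0)\ge\frac{\alpha U}{(\sigma-1)B}$.

Take a moment with $d>d_0$, and go back to the last moment with $d=d_0$. Suppose $n$ arrivals occur in between. Each lowers $d$ by exactly σ. We bound the rise of $d$ in two parts.

- Requests left uncovered by the reference schedule have total weight at most $(n+B)U/B$, by Lemma 5. They raise $d$ at rate at most $\alpha/\lambda(d_0)$, hence by at most $(\sigma-1)(n+B)$ in total.
- For a covered request, charge the rise to the reference schedule's latest update of that stream. This update lies in the window. Once the mass from its slot onward reaches 1, we have $p\ge1$ for every window containing it. So each update is charged at most 1. At most $B+n$ updates in these slots, and $N$ earlier ones, are charged.

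It follows that $d\le d_0+\sigma B+N$.

The true depletion after slot $t$ is the maximum, over $t'\le t$, of the number of updates in $[t',t]$ minus σ times the number of arrivals in $(t',t]$. The same formula with fractional updates gives $d$. Rounding adds at most one update per stream to any interval. The true depletion is thus at most $d_0+\sigma B+2N$, which is the right side of (3). □

### C. Deterministic Lower Bounds

In Appendices C and D we scale so that $L=B$ and $U=\theta B$. Every arrival slot has $f_t\equiv1$, so (A1) holds. All other slots belong to probes.

A *probe* with slot weight $w$ has no arrivals. It consists of $G$ idle slots with $f_t\equiv0$, followed by at most $n$ *active* slots with $f_t(a)=wa/G$. Its *weight* is $w$ times the number of active slots played.

**Lemma 7.** *Given the starting time, $w$, $n$ and $\eta>0$, the following hold for large enough $G$.*

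1. *A schedule that has not updated since the probe began pays at least $w$ in each active slot.*
2. *Every schedule pays at most the weight of the probe plus η.*
3. *A schedule that updates in the first active slot pays at most η in the probe.*

*Proof.* Let the probe begin after slot $t_0$. In the three cases, the age in an active slot is respectively at least $G$, at most $t_0+G+n$, and at most $n$. □

We say that the benchmark *cancels* a probe if it updates in its first active slot, when there is one.

Against a deterministic algorithm we use a *probe with cap $M$*. Take $w=M/n\le\eta$, and stop after the first slot in which the algorithm updates, or after $n$ active slots. The *yield* is $w$ times the number of active slots in which the algorithm did not update. The algorithm pays at least the yield, and every schedule pays at most the yield plus $2\eta$. If the yield is below $M$, the algorithm has updated.

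*Lower bound in Theorem 1(a).* Let $k=C/B$. Since $\sigma-1>1/(\alpha-1)$, we can define positive constants γ and $c_0$ by

$$\gamma\Big(\sigma-1-\frac1{\alpha-1}\Big)=\alpha+\frac1{\alpha-1},\qquad c_0q^{1-\sigma}\ln q=\gamma.$$

The function $V(z)=c_0q^z-\gamma z$ is increasing for $z\ge1-\sigma$. Put $M=c_0q^k+\alpha$ and

$$\xi(z)=\frac{V(z+1)-V(z)-1}{\alpha-1}=c_0q^z(1-q^{1-\sigma})-\frac{\gamma+1}{\alpha-1}.$$

Take $\eta=\min\{\frac1{4\alpha},\frac1{2(k+1)}\}$. The adversary keeps a real number $z$, initially 0, and plays in rounds.

A round consists of $B$ probes, each with cap $BM$ minus the total yield so far in the round. It stops early if that total reaches $BM$. Let $By$ be the total yield. The adversary then acts as follows.

1. If $y=M$, it sends $B$ arrivals and sets $z'=0$.
2. If $y<M$ and $y\le\xi(z)$, it sends no arrivals and sets $z'=z+1$.
3. Otherwise it sends $B$ arrivals and sets $z'=(z+1-\sigma)_+$.

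In cases 1 and 3 the benchmark cancels every probe of the round. In case 2 it does not update. It thus begins every round with a full battery.

In cases 2 and 3 the algorithm has updated $B$ times. By induction, its depletion at the start of each round is at least $Bz$. Hence $0\le z\le k$, and $z\le k-1$ in case 2.

Let $Bg$ be the algorithm's penalty in the round minus α times the benchmark's, including the arrival slots. We claim that

$$g+V(z')-V(z)\ge1-2\alpha\eta\ge\tfrac12. \tag{8}$$

In case 1, $g\ge M-(\alpha-1)-\alpha\eta$ and $V(0)-V(z)\ge-c_0q^k$. In case 2, $g\ge-(\alpha-1)\xi(z)-2\alpha\eta$, and the definition of ξ applies. In case 3, $g\ge\xi(z)-(\alpha-1)-\alpha\eta$ and

$$V(z')-V(z)\ge-c_0q^z(1-q^{1-\sigma})+\gamma(\sigma-1).$$

These two bounds add up to $1-\alpha\eta$, by the definition of γ. This proves (8). As $V$ is bounded on $[0,k]$, $ALG-\alpha\,OPT$ tends to infinity with the number of rounds.

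It remains to check (A2). Arrivals come in groups of $B$, so any $B$ consecutive periods include at most one period containing probes. That period holds at most $k$ rounds of case 2, with $z$ increasing by 1 each time, and at most one further round. Since $\xi(z)\le c_0q^z$, every schedule pays at most

$$B\Big(1+\frac{c_0q^k}{q-1}+M+2\eta(k+1)\Big)\le Bc_1q^k,\qquad c_1=\frac{c_0q}{q-1}+\alpha+2,$$

over these periods. The input is therefore admissible if $\theta\ge c_1q^k$. An α-competitive algorithm must have $k>\log_q\theta-\log_qc_1$. □

*Proof of Theorem 1(b).* Here $\Delta=1-(\alpha-1)(\sigma-1)>0$. Set

$$\Lambda=2\alpha^2/\Delta,\qquad M=\Lambda\sigma+\alpha,\qquad \xi=M-\Lambda,\qquad m=\lceil M/\alpha^2\rceil,\qquad \eta=\frac1{2\alpha m}.$$

In each round, play probes with cap $M$ until one yields more than ξ or $m$ have been played. Then send one arrival. The benchmark cancels the probe that yields more than ξ, if there is one.

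Let $J$ count the algorithm's updates, and consider

$$Q=ALG-\alpha\cdot(\text{benchmark penalty})+\Lambda(J-\sigma H). \tag{9}$$

An arrival slot adds at least $1-M$ to $Q$. A probe with yield at most ξ adds at least

$$\Lambda-(\alpha-1)\xi-2\alpha\eta=\Lambda\Delta-\alpha(\alpha-1)-2\alpha\eta\ge\alpha^2.$$

A probe with larger yield adds at least $M-\alpha\eta$, because either it ends in an update or its yield is $M$. So each round adds at least $1/2$. The battery constraint gives $J-\sigma H\le C$. Hence $ALG-\alpha\,OPT$ is unbounded for every finite $C$.

Every schedule pays at most $2+(m-1)\xi+M$ per period, and we take this as $\theta_0$. For $\sigma=1$ it equals $2\alpha^2+3\alpha+2\le2(\alpha+1)^2$. □

*Proof of Theorem 1(c).* An α-competitive algorithm is $\alpha'$-competitive for every $\alpha'>\alpha$. Apply part (a) to $\alpha'$, and note that its root $q$ tends to 1 as $\alpha'\downarrow\alpha$. □

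### D. Randomized Lower Bounds

We give random inputs on which the expectation of $ALG-\alpha\,OPT$ grows without bound, uniformly over deterministic algorithms. Averaging over the coins of a randomized algorithm then gives the claims.

*Lower bound in Theorem 2(a).* Let $r=2\alpha$ and $m=\lfloor\log_r\frac{\theta-2}2\rfloor$. We may assume $m\ge1$. Take $\eta=1/(2\alpha m)$.

A round runs through levels $1,2,\dots$. Level $i$ consists of $B$ probes, each with one active slot of weight $r^i$. After a level $i<m$, the round continues with probability $1/r$. After its last level it sends $B$ arrivals. Every schedule pays at most $B(2r^m+2)\le\theta B$ over $B$ consecutive periods, so the input is admissible.

The benchmark cancels the probes of the last level played. Its expected penalty per round is at most

$$\sum_{i<m}r^{-i}Br^i+mB\eta+B=mB(1+\eta).$$

Given the earlier rounds, let $J_i$ be the number of updates the algorithm would send in level $i$ if that level is reached. Then $\sum_iJ_i\le C$. Its expected penalty is at least

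$$B+\sum_{i\le m}r^{1-i}r^i(B-J_i)\ge B+r(mB-C).$$

If $C\le mB/2$, this exceeds α times the benchmark's penalty by at least $B/2$ in every round. □

*Proof of Theorem 2(b).* Here $\sigma<s$. Let $\rho=\ln\frac\alpha{\alpha-1}$ and $m=\lfloor\rho n\rfloor$, with $n$ and Λ chosen below. Use probes with slot weight $\Lambda/n$. After each of its first $m$ active slots, a probe stops with probability $1/n$. If it survives all $m$ trials it is *long*, and $n$ more active slots follow. A probe is long with probability $\pi=(1-1/n)^m$.

Whatever the past, the algorithm's expected penalty in a probe, plus Λ times its expected number of updates there, is at least Λ. To see this, work backwards, assuming it has not yet updated in the probe. In the final $n$ slots it either updates or pays at least Λ. In an earlier active slot it either updates, or pays at least $\Lambda/n$ and faces the rest with probability $1-1/n$. An update in an idle slot also counts Λ.

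A round consists of probes until one is long or $\ell$ have been played, followed by one arrival. The expected number of probes is $\nu=(1-(1-\pi)^\ell)/\pi$. The benchmark cancels the long probe, if there is one. The expected weight of a probe, counted as zero when it is long, is $\Lambda g$ with $g=1-\pi-\pi m/n$. The expected increase of (9) in a round is therefore at least

$$\Lambda\big(\nu(1-\alpha g)-\sigma\big)-\alpha\ell\eta-(\alpha-1).$$

As $n,\ell\to\infty$, we have $\pi\to1-1/\alpha$, $\nu\to\alpha/(\alpha-1)$ and $1-\alpha g\to\rho(\alpha-1)$. Thus $\nu(1-\alpha g)\to\alpha\rho=s>\sigma$.

Fix $n$ and $\ell$ with $\nu(1-\alpha g)>\sigma$. Choose Λ so that the first term is at least $\alpha+1$, and take $\eta=1/(\alpha\ell)$. Each round then adds at least 1 to (9) in expectation, while $J-\sigma H\le C$ always. So no finite $C$ suffices. Every schedule pays at most $\Lambda\ell(\rho+1)+2$ per period, and we take this as $\theta_0'$. □
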